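# Efficient estimation and resampling for the mean of a Poisson-sampled random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous random field is observed at the points of an independent homogeneous Poisson process in a growing convex region. Assuming only that the field is measurable and ergodic, with finite variance and integrable covariance, we determine the exact local asymptotic minimax risk for estimating its mean. Neighborhoods are defined by a Mallows distance between fields and the $L^1$ distance between covariances. The risk is given by a variational formula over leave-one-out predictors, and is strictly smaller than that of the sample mean for every nondegenerate field. One estimator, which uses neither the law of the field nor the sampling rate, attains it for all such fields. Its block bootstrap is consistent if the risk is positive and the field satisfies a central limit theorem and a weak mixing condition. If the spectral density has a polynomial lower bound, the estimator asymptotically matches kriging with the true covariance on Gaussian fields and is never worse on other fields. On some bounded, exponentially mixing processes it is better by an arbitrarily large factor.

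*AMS 2020 subject classifications:* primary 62M30; secondary 62G09, 62G20.

*Keywords and phrases:* Block bootstrap, kriging, leave-one-out prediction, local asymptotic minimax, marked point process, semiparametric efficiency.

## 1 Introduction and notation

Let $X=\{X(t),t\in\mathbb R^d\}$ be a real-valued, jointly measurable, homogeneous (strictly stationary) random field with mean $\mu$ and covariance function $R$. We write $\mathcal P$ for the set of laws of such fields that are ergodic and satisfy $EX(0)^2<\infty$ and $\int|R|<\infty$. Measurability makes these fields continuous in quadratic mean.

Let $N$ be a Poisson process of constant rate $\lambda>0$, independent of $X$. The marked point process is $\tilde N=\{(t_i,X(t_i)):t_i\in N\}$, and $\tilde N_A$ is its part with sites in $A$. The data are $\tilde N_K$, where $K$ is compact and convex, with volume $|K|$. Limits are taken along a sequence of regions with $\operatorname{diam}(K)\to\infty$, where $\operatorname{diam}(K)$ is the side of the largest axis-parallel cube inside $K$. By convexity, the points within distance $o(\operatorname{diam}K)$ of the boundary have volume $o(|K|)$.

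Karr (1986) showed that the sample mean $\bar X_K$ has variance asymptotic to $\sigma^2/|K|$, where
$$\sigma^2=\int R+\lambda^{-1}R(0).$$
Politis, Paparoditis and Romano (1997) built block bootstrap confidence intervals around $\bar X_K$. Lahiri and Zhu (2006) treated regression under nonuniform designs, and Kurisu, Kato and Shao (2024) treated high-dimensional means. These works approximate the distribution of a given statistic. They leave open how accurately the data determine $\mu$ when the law of $X$ is unknown.

On a lattice there is usually nothing to gain over the sample mean. Under regularity conditions it is asymptotically the best linear estimator (Grenander (1954); see also Adenstedt (1974)). Greenwood and Wefelmeyer (1999) characterize the efficient empirical estimators for fully observed Gibbs fields. At random sites, however, close observations partly duplicate each other. Generalized least squares, or "kriging of the mean", takes this into account; see Deniau, Oppenheim and Viano (1990) for random sampling times. It requires $R$, and it is optimal only among linear estimators unless the field is Gaussian.

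We find the efficiency bound $V(P)$ for all estimators at every $P\in\mathcal P$, in the local minimax sense, and construct one estimator that attains it throughout $\mathcal P$. No mixing condition is needed for either result. We know of no earlier nonparametric efficiency bound for this model.

Leave-one-out corrections of the kind we use appear in survey sampling (Sanguiao Sande and Zhang (2020)) and in Monte Carlo integration (Leluc, Portier, Segers and Zhuman (2023)). Spiess (2018) showed that unbiased estimators in finite randomized experiments have this form. For conditionally independent units, the corresponding variance bound is that of Godambe and Joshi (1965); see An, Dagdoug, Haziza and Tillé (2026) for recent results on attaining it. Here all the gain comes from dependence between units. We also use the information operator of missing data theory (van der Vaart (1991); Robins, Rotnitzky and Zhao (1994)). That theory does not apply directly, because there is a single realization and no region of it is ever completely observed.

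Section 2 defines $V(P)$ and states two lemmas. Section 3 gives the lower bound, and Section 4 the estimator and its bootstrap. Section 5 compares the bound with the sample mean and with kriging. Section 6 has concluding remarks, and Section 7 contains the proofs.

## 2 Background and two lemmas on leave-one-out prediction

A *configuration* $\omega$ is a set of pairs (site, mark) with finitely many sites in each bounded set. We write $\omega(A)$ for the number of its sites in $A$, $\omega^{(i)}$ for $\omega$ without its $i$th pair, and $\omega-t$ for the result of shifting all sites by $-t$. For a function $F$ of configurations, put
$$D_sF=F(\tilde N\cup\{(s,X(s))\})-F(\tilde N).$$

Let $v_t(\omega)=a(t)X(t)+b_t(\omega)$, where $a$ and $b$ are bounded, measurable, and zero for $t$ outside a bounded set. Define
$$\delta(v)=\lambda^{-1}\sum_iv_{t_i}(\tilde N^{(i)})-\int v_t(\tilde N)\,dt .$$
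Mecke's formula for one and two points (Last and Penrose (2018), Chapter 4) gives $E(\delta(v)\mid X)=0$ and, on expanding the square,
$$E(\delta(v)^2\mid X)=\lambda^{-1}\int E(v_t^2\mid X)\,dt+\iint E(D_sv_t\,D_tv_s\mid X)\,ds\,dt.\tag{1}$$

Suppose that a bounded function $w_t(\omega)$ is used to predict $X(t)$. For a bounded Borel set $A$, we can estimate $\int_AX$ by
$$\int_Aw_t(\tilde N)\,dt+\lambda^{-1}\sum_{t_i\in A}\{X(t_i)-w_{t_i}(\tilde N^{(i)})\}.$$
The error is $e_A(w)=\delta(1_A(X-w))$. It has conditional mean zero given $X$, however poor the predictions are.

A *local predictor* is a bounded measurable function $u(\omega)$ that depends only on the pairs with sites in some bounded set. It predicts $X(t)$ by $u_t(\omega)=u(\omega-t)$. By (1), as a cube $C$ grows, $|C|^{-1}Ee_C(u)^2$ tends to
$$\tau^2(P,u)=\lambda^{-1}E\{X(0)-u_0(\tilde N)\}^2+\int E(D_su_0\,D_0u_s)\,ds .$$
We define
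$$\tau^2(P)=\inf_u\tau^2(P,u),\qquad V(P)=\int R+\tau^2(P),\tag{2}$$
where the infimum is over all local predictors. The choice $u\equiv\mu$ gives $\sigma^2$.

**Lemma 1.** *Let $P\in\mathcal P$, and let $A$ be a bounded Borel set with $|A|>0$.*

*(a) Let $F$ be a square integrable function of $X$ and $\tilde N_A$ with $E(F\mid X)=0$. Let $F_y$ be the same function evaluated at $X(\cdot+y)$ and $\tilde N-y$. Then, for every cube $C$,*
$$E\Big(\int_CF_y\,dy\Big)^2\le|A|\,|C|\,EF^2 .$$

*(b) If $w_t(\omega)$, $t\in A$, is bounded, measurable and depends only on $\omega_A$, then $Ee_A(w)^2\ge|A|\,\tau^2(P)$.*

The infimum in (2) can be taken over a family that does not depend on $P$. Consider the tent functions $z\mapsto(r-|z-z_0|)_+$ on $\mathbb R^{d+1}$ with rational $r>0$ and $z_0$. As $g$ runs through the finite sums of such tents, including $g=0$, enumerate the functions
$$\omega\mapsto\exp\Big\{-\sum_{(t,x)\in\omega}g(t,x)\Big\}$$
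as $\phi^1,\phi^2,\dots$. These are local predictors with values in $[0,1]$, and they are continuous in the marks. Let $\mathcal U$ be their linear span.

**Lemma 2.** *For every $P\in\mathcal P$,*
$$\tau^2(P)=\inf\{\tau^2(P,u):u\in\mathcal U,\ Eu(\tilde N)=\mu\}.$$

## 3 A lower bound for all estimators

For $P,Q\in\mathcal P$, put
$$\Delta(P,Q)=\inf\Big\{E\int(X(t)-X'(t))^2e^{-|t|}dt\Big\}^{1/2}+\int|R_P-R_Q|,$$
where the infimum is over couplings of $X\sim P$ and $X'\sim Q$. The first term is a Mallows distance. The second makes the risk of the sample mean locally uniformly of order $1/|K|$.

Let $\mathcal P_0\subset\mathcal P$ consist of the bounded fields with a finite range of dependence.

**Theorem 1.** *Let $P\in\mathcal P$ and $\varepsilon>0$, and let $\mathcal L(x)\ge0$ be a nondecreasing function of $|x|$. For any estimators $T_K=T_K(\tilde N_K)$,*
$$\liminf_K\ \sup_{Q\in\mathcal P_0,\ \Delta(P,Q)<\varepsilon}E_Q\,\mathcal L\big(\sqrt{|K|}\,(T_K-\mu_Q)\big)\ \ge\ \int\mathcal L\,d\mathcal N(0,V(P)).$$
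*The estimators may depend on $\lambda$ and on $P$.*

**Remark 1.** Taking the supremum over a small fixed neighborhood follows Koshevnik and Levit (1976). Only fields in $\mathcal P_0$ are used, so the bound also holds in the model of Politis, Paparoditis and Romano (1997), with its moment and mixing assumptions. The range of dependence of the least favorable fields is not bounded in advance. The theorem therefore does not cover models in which that range, or the constants in a mixing inequality, are known.

## 4 An efficient estimator and its block bootstrap

Let $B$ be a cube containing $n\ge1$ sites, and let $\bar X_B$ be the average of their marks. For a local predictor $u$, put
$$Z_B(u)=\frac1n\sum_{t_i\in B}\Big\{u_{t_i}(\tilde N_B^{(i)})-\frac1{|B|}\int_Bu_t(\tilde N_B^{(i)})\,dt\Big\}.$$
Given $X$, $n$ and the other sites, each $t_i$ is uniform on $B$. Hence $E(Z_B(u)\mid X,n)=0$. For an empty cube set $\bar X_B=Z_B(u)=0$.

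The procedure is as follows.

- Choose a block side $b$ and an integer $m$, both depending on $K$, such that
$$b\to\infty,\qquad m\to\infty,\qquad b=o(\operatorname{diam}K),\qquad m^8b^{3d}=o(|K|).\tag{3}$$
For example, take $b=(\operatorname{diam}K)^{1/4}$ and $m=\lceil\log\operatorname{diam}K\rceil$.

- List, in any fixed order, the cubes $B_1,\dots,B_l$ of the grid of side $b$ that lie in $K$. Put $n_j=N(B_j)$ and $Z_j=(Z_{B_j}(\phi^1),\dots,Z_{B_j}(\phi^m))^\top$.

- Starting from $\beta_1=0\in\mathbb R^m$, compute
$$T_j=\bar X_{B_j}-\beta_j^\top Z_j,\qquad\beta_{j+1}=\Pi\big(\beta_j+l^{-1/2}T_jZ_j\big),$$
where $\Pi$ is the projection onto the Euclidean ball of radius $m$ about the origin. This is the online gradient method of Zinkevich (2003).

- Let $l'$ be the number of nonempty blocks. Let $\hat\mu_K$ be the average of their values $T_j$, with $\hat\mu_K=0$ if $l'=0$.

- Draw $l'$ times with replacement from these values, and call the average $\hat\mu^*$. Write $P^*$ and $\operatorname{Var}^*$ for probability and variance given the data.

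**Theorem 2.** *Assume (3), and let $P\in\mathcal P$. Then $E_P(\hat\mu_K\mid l'\ge1)=\mu$, and*
$$|K|\,E_P(\hat\mu_K-\mu)^2\to V(P).$$
*Moreover, if $P_K\in\mathcal P$ and $\Delta(P_K,P)\to0$, then*
$$\limsup_K|K|\,E_{P_K}(\hat\mu_K-\mu_{P_K})^2\le V(P).\tag{4}$$

Theorem 1 and a diagonal argument applied to (4) give the main result.

**Corollary 1.** *For every $P\in\mathcal P$,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_K\ \inf_{T_K}\ \sup_{Q\in\mathcal P,\ \Delta(P,Q)<\varepsilon}|K|\,E_Q(T_K-\mu_Q)^2=V(P).$$
*The same holds with $\limsup$ in place of $\liminf$. Under (3), $\hat\mu_K$ attains this value at every $P\in\mathcal P$.*

For confidence intervals we need two further conditions. The first is Karr's assumption that, along every sequence of convex regions with $\operatorname{diam}(K)\to\infty$,
$$|K|^{-1/2}\int_K(X(t)-\mu)\,dt\ \Rightarrow\ \mathcal N\Big(0,\int R\Big).\tag{5}$$
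The second uses the coefficient $\bar\alpha_X(k;v)$ of Politis, Paparoditis and Romano (1997). This is the supremum of the strong mixing coefficients between the field on a compact convex set of volume at most $v$ and the field on a translate at distance at least $k$. We require
$$\lim_{k\to\infty}\ \sup_{b\ge1}\ \bar\alpha_X(kb;b^d)=0.\tag{6}$$

**Theorem 3.** *Let $P\in\mathcal P$, and assume (3) and (5). Then $\sqrt{|K|}(\hat\mu_K-\mu)\Rightarrow\mathcal N(0,V(P))$. If also (6) holds and $V(P)>0$, then $|K|\operatorname{Var}^*\hat\mu^*\xrightarrow{P}V(P)$ and*
$$\sup_x\Big|P^*\big(\sqrt{|K|}(\hat\mu^*-\hat\mu_K)\le x\big)-P\big(\sqrt{|K|}(\hat\mu_K-\mu)\le x\big)\Big|\xrightarrow{P}0 .$$

**Remark 2.** Condition (6) follows from $\bar\alpha_X(k;v)\le\text{const}\,(1+v)^\gamma k^{-\beta}$ with $\beta>0$ and $0\le\gamma\le\beta/d$. Theorem 1 of Politis, Paparoditis and Romano (1997) assumes this with $\beta>3d$, together with more than six moments. Under Theorem 3, the bootstrap interval has correct asymptotic coverage at each fixed $P$. Its width is asymptotically $\sqrt{V(P)}/\sigma$ times that of the interval based on $\bar X_K$.

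## 5 Comparison with the sample mean and with kriging

Let $\Sigma=(R(t_i-t_j))$ be the covariance matrix of the observed marks, and put $I_K=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Given the sites, kriging with the true covariance has variance $1/I_K$. Let $G_R$ be the law of the centered Gaussian field with covariance $R$.

We use the following condition on the spectral density $f(\xi)=\int R(t)e^{-i\xi\cdot t}dt$:
$$f(\xi)\ge c\,(1+|\xi|)^{-\nu}\quad\text{for all }\xi\text{, for some }c,\nu>0.\tag{7}$$
It holds for all Matérn covariances, and it makes $\Sigma$ nonsingular.

**Theorem 4.** *Let $P\in\mathcal P$ have covariance $R$.*

*(a) If $R(0)>0$, then $V(P)<\sigma^2$.*

*(b) Under (7), $|K|/I_K\xrightarrow{P}V(G_R)$, and $V(P)\le V(G_R)$.*

*(c) Let $d=1$ and $R(t)=e^{-a|t|}$ with $a>0$. Then*
$$V(G_R)=\Big\{\lambda^2\int_0^\infty\tanh(as/2)\,e^{-\lambda s}ds\Big\}^{-1}>\frac1\lambda .$$
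*The infimum of $V(P)$ over bounded, exponentially strongly mixing $P$ with this covariance is $2/a$.*

**Remark 3.** For a Gaussian field, $I_K$ is the Fisher information for $\mu$ when everything else is known. Part (b) thus says that, under (7), nothing is lost asymptotically by knowing neither the covariance nor that the field is Gaussian. Part (c) shows that $V(P)$ is not determined by $R$, and that $V(P)/V(G_R)$ can be arbitrarily small when $a/\lambda$ is large. For $a=\lambda=1$, the sample mean has $\sigma^2=3$, kriging has $1/(2\log2-1)\approx2.59$, and $V(P)$ can be arbitrarily close to $2$.

## 6 Concluding remarks

In (2), the term $\int R$ is the asymptotic variance of the average of a completely observed field. The term $\tau^2(P)$ is the unavoidable cost of seeing the field only at Poisson sites. The sample mean pays $R(0)/\lambda$ instead.

- The proofs use only that the $\phi^k$ are local, take values in $[0,1]$, are continuous in the marks, and satisfy Lemma 2. Suitably truncated and rescaled nearest-neighbor or kriging predictors may be put at the head of the list. We prove no rate of convergence to $V(P)$.

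- The risk bound (4) is locally uniform. The distributional statements of Theorem 3 are for a fixed law.

- We have not treated non-Poisson designs, or parameters such as the variogram that involve several sites at once.

## 7 Technical proofs

**Proof of Lemma 1.** (a) Condition on $X$. The Fock space isometry (Last and Penrose (2018), Theorem 18.6) states that
$$E(F_y^2\mid X)=\sum_{n\ge1}\frac{\lambda^n}{n!}\int f_n^y(s_1,\dots,s_n)^2\,ds,\qquad f_n^y=E(D_{s_1}\cdots D_{s_n}F_y\mid X).$$
The kernels of $\int_CF_y\,dy$ are $\int_Cf_n^y\,dy$. Since $f_n^y(s_1,\dots,s_n)=0$ unless $y\in s_1-A$, the Cauchy–Schwarz inequality gives
$$\Big(\int_Cf_n^y\,dy\Big)^2\le|A|\int_C(f_n^y)^2dy.$$
Integrate, sum over $n$, and take expectations. This is a Poisson version of the variance drop inequality; compare Madiman and Barron (2007).

(b) Take $F=e_A(w)$, and define the local predictor $u(\omega)=|A|^{-1}\int_Aw_s(\omega+s)\,ds$. Then $\int_CF_y\,dy=\delta(v)$, where
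$$v_t(\omega)=\int_C1_{A+y}(t)\{X(t)-w_{t-y}(\omega-y)\}\,dy .$$
Outside a layer of fixed width around the boundary of $C$, this equals $|A|1_C(t)\{X(t)-u_t(\omega)\}$. By (1),
$$E\Big(\int_CF_y\,dy\Big)^2=|A|^2|C|\,\tau^2(P,u)+o(|C|).$$
Apply (a) and let $C$ grow. ∎

**Proof of Lemma 2.** Let $u$ depend only on the sites in an open cube $C$. Let $M$ be the finite measure on configurations in $C$ given by
$$M=\text{law}(\tilde N_C)+\int_C\text{law}\big(\tilde N_C\cup\{(s,X(s))\}\big)\,ds.$$
The functions $\phi^k$ whose $g$ is supported in $C\times\mathbb R$ span an algebra containing the constants. They form a countable family that separates configurations in $C$, so they generate the Borel $\sigma$-field. By the monotone class theorem, their span is dense in $L^2(M)$.

Convergence in $L^2(M)$ implies convergence of $u_0(\tilde N)$ in $L^2(P)$ and of $D_su_0$ in $L^2(P\times ds)$. By homogeneity, it also implies convergence of $D_0u_s$ in $L^2(P\times ds)$. Hence it implies convergence of $\tau^2(P,u)$.

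Finally, adding a constant to $u$ leaves the second term of $\tau^2(P,u)$ unchanged. The first term is smallest when $Eu(\tilde N)=\mu$. ∎

**Proof of Theorem 1.** We solve a finite sampling problem on one cube, show that its optimal variance is nearly as large as $V(P)$ per unit volume, and then embed it in a homogeneous field.

*Step 1: a finite problem.* Cut $C=[0,L)^d$ into congruent cubical cells $c$ of volume $h$. Let $q$ be a measurable map from $\mathbb R$ into a finite set $\mathcal A\subset\mathbb R$ with at least two elements. Take points $\xi_c$ uniform on the cells, independent of each other and of $X$. Let $\pi_0$ be the law of the array $(q(X(\xi_c)))_c$.

For $0<\vartheta<1$, let $\pi$ be the mixture of $\pi_0$, with weight $1-\vartheta$, and the uniform law on $\mathcal A$-valued arrays. Regard $Y\sim\pi$ as a step function on $C$. All its values $Y_c$ have the same law; call their mean $m_0$.

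By *refining* we mean keeping $L$ fixed and letting
$$h\to0,\qquad E\{q(X(0))-X(0)\}^2\to0,\qquad\vartheta\big(1+\max_{x\in\mathcal A}x^2\big)\to0 .$$
By continuity in quadratic mean, $Y$ can then be coupled with $X$ so that
$$E\int_C(Y-X)^2\to0.\tag{8}$$

Let $\zeta_c$ be independent Bernoulli variables with success probability $p=1-e^{-\lambda h}$, independent of $Y$. Let $O_c=Y_c$ if $\zeta_c=1$, and let $O_c$ be a blank symbol otherwise. On the finite-dimensional space $L^2(\pi)$, define
$$\mathcal Ja=E\{E(a(Y)\mid O)\mid Y\}.$$
All cells are observed with positive probability. Hence $E(a\,\mathcal Ja)=E\{E(a\mid O)^2\}>0$ for $a\ne0$, and $\mathcal J$ is invertible. Put
$$g(Y)=h\sum_cY_c,\qquad a=\mathcal J^{-1}(g-Eg),\qquad\psi(O)=E(a\mid O),\qquad v=E\psi^2 .$$
Then $Ea=0$ and $E(ag)=v>0$. Since $\pi$ has full support, the statistic $T=Eg+\psi(O)$ satisfies $E(T\mid Y=y)=g(y)$ for every array $y$. Therefore
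$$v=\operatorname{Var}_\pi g+E_\pi(T-g)^2\ge\operatorname{Var}_\pi g+(1-\vartheta)E_{\pi_0}(T-g)^2.\tag{9}$$

*Step 2: under refining,*
$$\liminf v\ge\operatorname{Var}\Big(\int_CX\Big)+|C|\,\tau^2(P).\tag{10}$$

The functions $\zeta_c-p$ and $p^{-1}1\{O_c=x\}$, $x\in\mathcal A$, form a basis for the functions of $O_c$. Conditional expectation given $Y$ annihilates the first and maps the others to a basis for the functions of $Y_c$. On functions of $O$, this conditional expectation is the tensor product of the one-cell maps. Its kernel is therefore spanned by the products that contain at least one factor $\zeta_c-p$.

The function $T-hp^{-1}\sum_c\zeta_cY_c$ lies in this kernel. So, as in Spiess (2018),
$$T-g=\sum_chY_c(\zeta_c/p-1)+\sum_c(\zeta_c-p)f_c,\tag{11}$$
where $f_c$ is a function of $(O_{c'})_{c'\ne c}$.

We now realize the finite problem under $\pi_0$ from $(X,N)$. Put $\zeta_c=1\{N(c)\ge1\}$. Choose $\xi_c$ uniformly among the sites in $c$ if there are any, and uniformly on $c$ otherwise. Then the $\xi_c$ are independent, uniform, and independent of $(X,\zeta)$. Thus $Y_c=q(X(\xi_c))$ and $\zeta$ have the required joint law.

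Consider the first sum in (11). It differs from $\delta(1_CX)$ by $\sum_cd_c$, where
$$d_c=\Big\{\frac hp\zeta_cY_c-\frac1\lambda\sum_{t_i\in c}X(t_i)\Big\}-\Big\{hY_c-\int_cX\Big\}.$$
Given $X$, the $d_c$ are independent and centered. The second bracket has second moment $O(h^2)$. The first bracket vanishes if $N(c)=0$. The event $N(c)=1$ contributes $o(h)$ to its second moment, because $h/p\to1/\lambda$ and $q(X(0))\to X(0)$ in $L^2$. The event $N(c)\ge2$ contributes $O(h^2)$. There are $|C|/h$ cells, so $E(\sum_cd_c)^2\to0$.

The second sum in (11) has conditional expectation $\sum_c(\zeta_c-p)\bar f_c$ given $(X,N)$. Here $\bar f_c$ is a bounded function of $\tilde N_{C\setminus c}$. Let $\kappa(n)=\int_0^1y^ne^{-\lambda hy}dy$. Integration by parts gives the Stein–Chen identity (Chen (1975))
$$n\kappa(n-1)-\lambda h\,\kappa(n)=1\{n\ge1\}-p,$$
with the first term read as zero for $n=0$. Hence $\sum_c(\zeta_c-p)\bar f_c=-\delta(w)$, where
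$$w_t(\omega)=-\lambda\,\kappa(\omega(c))\,\bar f_c(\omega)\quad\text{for }t\in c,$$
and $w_t=0$ outside $C$. This $w$ is bounded and depends only on $\omega_C$.

We have shown that $e_C(w)=E(T-g-\sum_cd_c\mid X,N)$. Lemma 1(b) and Jensen's inequality give
$$\{|C|\tau^2(P)\}^{1/2}\le\{Ee_C(w)^2\}^{1/2}\le\{E_{\pi_0}(T-g)^2\}^{1/2}+o(1).$$
Together with (8) and (9), this proves (10).

*Step 3: homogeneous fields of finite range.* We pack space with translates of $C$, using a variant of Matheron's (1968) dead leaves model. For an integer $k$, take a Poisson process of rate $(kL)^{-d}$ on $\mathbb R^d\times[0,k]$, independent of everything else. Attach to each point $(y,r)$ the cube $y+[0,kL)^d$, cut into $k^d$ translates of $C$. Keep a translate if it meets no cube attached to a point with smaller $r$. Call the kept translates *tiles*.

The tiles are disjoint, and they form a homogeneous process of finite range. They cover the fraction
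$$\rho=\int_0^k\exp\{-r(1+1/k)^d\}\,dr$$
of space, and $\rho\to1$ as $k\to\infty$.

For small $|s|$, the measure $(1+sa)\pi$ is a probability law. Fill the tiles with independent step functions having this law, and give the field the value $m_0$ elsewhere. Its law $Q_s$ belongs to $\mathcal P_0$, and
$$\mu_{Q_s}=m_0+sI,\qquad I=\rho v/|C|.\tag{12}$$

Put $\gamma_L(t)=|C\cap(C-t)|/|C|$. The points $0$ and $t$ share a tile with probability $\rho\gamma_L(t)$. Under $Q_0$, the conditional mean of the field given the tiles is $m_0$ everywhere. Hence
$$R_{Q_0}(t)=\frac\rho{|C|}\int_{C\cap(C-t)}\operatorname{Cov}(Y(y),Y(y+t))\,dy.$$
This vanishes outside $[-L,L]^d$. By (8), it tends uniformly to $\rho\gamma_L(t)R(t)$ under refining.

Take $X\sim P$ independent of the tiles. On the tile containing the origin, if there is one, couple the step function with $X$ as in (8). This coupling shows that, under refining,
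$$\limsup\Delta(P,Q_0)\le\Big\{4EX(0)^2\int(1-\rho\gamma_L(t))e^{-|t|}dt\Big\}^{1/2}+\int(1-\rho\gamma_L)|R|.$$
The right side tends to zero as $L,k\to\infty$. Also $|C|^{-1}\operatorname{Var}(\int_CX)\to\int R$ as $L\to\infty$.

Fix $\eta>0$. By taking $L$ and $k$ large and then refining, we obtain from (10)
$$\Delta(P,Q_0)<\varepsilon/2,\qquad I\ge V(P)-\eta .$$
Fix these choices. The fields $Q_s$ are uniformly bounded, have a common range, and can be coupled with $Q_0$ so that each tile differs with probability $O(|s|)$. Thus $\Delta(P,Q_s)<\varepsilon$ for small $|s|$.

*Step 4: local asymptotic normality.* Enlarge the data by revealing the tiles, the process $N$, and all marks of $\tilde N$ in the $J_K$ tiles that meet $K$. The tiles and $N$ have laws free of $s$. So the likelihood ratio of $Q_s$ to $Q_0$ is
$$\prod_{j=1}^{J_K}\{1+s\psi(O^j)\},$$
where $O^j$ records the values in the occupied cells of tile $j$. Under $Q_0$ and given the tiles, the $O^j$ are independent copies of $O$. Moreover $\psi$ is bounded and centered, and $J_K/|K|\to\rho/|C|$ in probability. At $s=z/\sqrt{|K|}$, the log likelihood ratio is therefore
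$$zS_K-z^2I/2+o_P(1),\qquad S_K\Rightarrow\mathcal N(0,I).$$

Hájek's (1972) theorem states that, in this situation, any estimators $\hat s$ and any symmetric loss $\ell\ge0$ that is nondecreasing in $|x|$ satisfy
$$\sup_{r>0}\ \liminf_K\ \sup_{|s|\le r/\sqrt{|K|}}E_s\,\ell\big(\sqrt{|K|}(\hat s-s)\big)\ge\int\ell\,d\mathcal N(0,1/I).$$
Apply it with $\hat s=(T_K-m_0)/I$ and $\ell(x)=\mathcal L(Ix)$. By (12), the left side in Theorem 1 is at least $\int\mathcal L\,d\mathcal N(0,I)$. This integral is nondecreasing and lower semicontinuous in $I$. Let $\eta\downarrow0$. ∎

For Theorems 2 and 3 we first study one block and one predictor. For a cube $B$, put
$$M_B=|B|^{-1}\int_BX,\qquad U_B(u)=|B|\{\bar X_B-Z_B(u)-M_B\}\,1\{N(B)\ge1\}.$$
Let $e_B^\circ(u)=e_B(w)$, where $w_t(\omega)=u_t(\omega_B)$. Given $X$, both $U_B(u)$ and $e_B^\circ(u)$ are centered and depend only on the sites in $B$.

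**Lemma 3.** *Let $P_K,P\in\mathcal P$ with $\Delta(P_K,P)\to0$. Let $u\in\mathcal U$ satisfy $E_Pu(\tilde N)=\mu_P$, and let the side $b$ of $B$ tend to infinity. Then:*

*(a) $E_{P_K}e_B^\circ(u)^2/|B|\to\tau^2(P,u)$.*

*(b) $E_{P_K}\{U_B(u)-e_B^\circ(u)\}^2=o(|B|)$.*

*(c) Under $P$, the variables $e_B^\circ(u)^2/|B|$ are uniformly integrable, and $E(e_B^\circ(u)^2\mid X)/|B|\to\tau^2(P,u)$ in $L^1$.*

**Proof.** (a) Couple $X_K\sim P_K$ with $X\sim P$ so that $E\int_W(X_K-X)^2\to0$ for bounded $W$. Use the same independent $N$ for both fields. Then
$$E\sum_{t_i\in W}\{X_K(t_i)-X(t_i)\}^2\to0.$$
Since $u$ is bounded and continuous in the marks, $u_t$ and $D_su_t$ converge boundedly in measure, jointly in the sample point and in $(s,t)$ on bounded sets. By homogeneity, we may average the definition of $\tau^2(\cdot,u)$ over the position of the origin in a unit cube. It follows that $\tau^2(P_K,u)\to\tau^2(P,u)$. By (1),
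$$E_{P_K}e_B^\circ(u)^2=|B|\tau^2(P_K,u)+O(b^{d-1}),$$
which proves (a).

(b) Let $\bar u=|B|^{-1}\int_Bu_t(\tilde N_B)\,dt$. For a fixed cube $C$, $\bar u$ differs by a deterministic $o(1)$ bound from the average over $y\in B$ of $|C|^{-1}\int_{C+y}u_t(\tilde N)\,dt$. The coupling in (a) therefore gives
$$\limsup E_{P_K}|\bar u-\mu_P|\le E_P\Big||C|^{-1}\int_Cu_t(\tilde N)\,dt-\mu_P\Big|.$$
The pair $(X,N)$ is ergodic under $P$, since $X$ is ergodic and $N$ is independent and mixing. So the right side tends to zero as $C$ grows. As $\bar u$ is bounded, $E_{P_K}(\bar u-\mu_P)^4\to0$.

Put $n=N(B)$ and $\bar n=\lambda|B|$. Deleting one site changes $\int_Bu_t\,dt$ by at most a constant. Comparing the two definitions gives, for $n\ge1$,
$$U_B(u)=\frac{\bar n}n\Big\{e_B^\circ(u)-\lambda^{-1}(n-\bar n)(M_B-\bar u)\Big\}+O(1),\tag{13}$$
where the remainder is bounded by a constant.

The variable $M_B$ is independent of $n$, and $E_{P_K}(M_B-\mu_P)^2\to0$. Also $E(n-\bar n)^4=O(|B|^2)$. By independence for $M_B$ and the Cauchy–Schwarz inequality for $\bar u$,
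$$E_{P_K}(n-\bar n)^2(M_B-\bar u)^2=o(|B|).$$
Thus (13) and (a) give the required bound on the event $|n-\bar n|\le\bar n^{3/4}$. The complementary event has probability smaller than any power of $1/|B|$. Its contribution is negligible, because
$$E\{U_B(u)^2+e_B^\circ(u)^2\mid N\}\le\text{const}\,(n+|B|)^2 .$$

(c) By (1), $E(e_B^\circ(u)^2\mid X)$ is the integral over $B$ of a homogeneous integrable functional of $X$ with mean $\tau^2(P,u)$, up to an error of $L^1$ norm $O(b^{d-1})$. The mean ergodic theorem gives the stated convergence.

For uniform integrability, truncate $X=X'+X''$, with $X'$ bounded and $EX''(0)^2$ arbitrarily small. Then
$$e_B^\circ(u)=\delta(1_B(X'-w))+\delta(1_BX'').$$
The second term has second moment $|B|EX''(0)^2/\lambda$. Split the first over unit cubes. Given $X$, the summands are centered, have a fixed finite range of dependence, and have uniformly bounded fourth moments. Their sum therefore has fourth moment $O(|B|^2)$. ∎

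**Proof of Theorem 2.** Write $|B|=b^d$, so that $l|B|/|K|\to1$. Abbreviate the subscript $B_j$ to $j$. Let $\mathcal F_j$ be generated by $X$, all the counts $n_1,\dots,n_l$, and the sites in $B_1,\dots,B_j$. Since $\beta_j$ is $\mathcal F_{j-1}$-measurable, the variables
$$U_j=|B|\,(T_j-M_j1\{n_j\ge1\})$$
are martingale differences. So are the $U_j(u)$. Let $K'$ be the union of the nonempty blocks. Then
$$l'|B|\,(\hat\mu_K-\mu)=S,\qquad\text{where }S=\int_{K'}(X-\mu)+\sum_jU_j.\tag{14}$$
Conditioning on the counts proves the unbiasedness statement.

*Upper bound.* Fix $u\in\mathcal U$ with $E_Pu(\tilde N)=\mu_P$. For large $K$, we have $u=\sum_{k\le m}\beta^k\phi^k$, where the vector $\beta$ has fixed Euclidean norm $\|\beta\|\le m$. Put $T_j(u)=\bar X_j-\beta^\top Z_j$ and $\eta=l^{-1/2}$. Since $\Pi$ is a contraction that fixes $\beta$,
$$\|\beta_{j+1}-\beta\|^2\le\|\beta_j-\beta\|^2+2\eta T_j\{T_j(u)-T_j\}+\eta^2T_j^2\|Z_j\|^2 .$$
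Use $2x(y-x)=y^2-x^2-(x-y)^2$ and $\|Z_j\|^2\le m$, and sum over $j$:
$$\sum_jT_j^2+\sum_j\{T_j-T_j(u)\}^2\le\sum_jT_j(u)^2+\frac{\|\beta\|^2}\eta+\eta m\sum_jT_j^2 .$$

We have $ET_j^2\le2EX(0)^2+2m^3$. After multiplication by $|B|^2$, the last two terms thus have expectation $O(|B|^2m^4\sqrt l)$, which is $o(|K|)$ by (3). Also, $T_j$ and $T_j(u)$ have the same conditional mean given $\mathcal F_{j-1}$. Subtract its square from both sides and use Lemma 3(a,b). Under $P_K$, this gives
$$\sum_jEU_j^2+\sum_jE\{U_j-U_j(u)\}^2\le|K|\{\tau^2(P,u)+o(1)\}.\tag{15}$$

The two terms of $S$ are orthogonal. The set $K'$ is independent of $X$, and $E|K\setminus K'|=o(|K|)$. Hence
$$E\Big(\int_{K\setminus K'}(X-\mu)\Big)^2\le E|K\setminus K'|\int|R_{P_K}|=o(|K|).\tag{16}$$
Since $R_{P_K}\to R_P$ in $L^1$, we also have $|K|^{-1}\operatorname{Var}(\int_KX)\to\int R_P$. Lemma 2 and (15) now give $\limsup ES^2/|K|\le V(P)$.

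For fixed $\theta<1$, the event $l'<\theta l$ has probability at most $e^{-cl}$ for some $c>0$ and all large $K$. By (3), $l\ge|K|^{2/3}$ eventually. Since $E\{(\hat\mu_K-\mu)^2\mid N\}=O(m^3)$, this event contributes $o(1/|K|)$ to the risk. Use (14) on its complement and let $\theta\uparrow1$. This proves (4).

*Lower bound under $P$.* Let $U_j(\mu)$ and $e_j^\circ(\mu)$ refer to the constant predictor $\mu$. Then $U_j=U_j(\mu)-|B|\beta_j^\top Z_j$. With $\phi=(\phi^1,\dots,\phi^m)^\top$, define
$$f_t^j(\omega)=1_{B_j}(t)\,\frac{\lambda|B|}{\omega(B_j)+1}\,\beta_j(\omega)^\top\Big\{\phi_t(\omega_{B_j})-\frac1{|B|}\int_{B_j}\phi_s(\omega_{B_j})\,ds\Big\}.$$
This function is bounded and integrates to zero in $t$. Since $\beta_j$ does not depend on the data in $B_j$, we have $\delta(f^j)=|B|\beta_j^\top Z_j$. With $A=\bigcup_jB_j$, it follows that
$$\sum_jU_j=e_A\Big(\mu+\sum_jf^j\Big)+\sum_j\{U_j(\mu)-e_j^\circ(\mu)\}.$$
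Given $X$, the terms of the last sum are independent and centered. By Lemma 3(b), that sum has second moment $o(|K|)$. Lemma 1(b) now yields
$$\sum_jEU_j^2\ge|K|\{\tau^2(P)-o(1)\}.\tag{17}$$
Thus $ES^2/|K|\to V(P)$. Finally, $|K|(\hat\mu_K-\mu)^2\ge S^2/|K|$, which with (4) completes the proof. ∎

**Proof of Theorem 3.** Take $u$ as in the preceding proof. By Lemma 2, the excess $\varepsilon_u=\tau^2(P,u)-\tau^2(P)$ can be made arbitrarily small. Inequalities (15) and (17) give
$$\limsup|K|^{-1}\sum_jE\{U_j-U_j(u)\}^2\le\varepsilon_u.\tag{18}$$
By (16), (18), orthogonality and Lemma 3(b), the $L^2$ distance between $S/\sqrt{|K|}$ and
$$|K|^{-1/2}\int_K(X-\mu)+|K|^{-1/2}\sum_je_j^\circ(u)\tag{19}$$
is at most $\sqrt{\varepsilon_u}+o(1)$.

Given $X$, the $e_j^\circ(u)$ are independent and centered. Lemma 3(c) gives convergence of their normalized total conditional variance and the conditional Lindeberg condition, both in probability. So the conditional characteristic function of the second term of (19) converges in probability to that of $\mathcal N(0,\tau^2(P,u))$. With (5), this shows that (19) converges to $\mathcal N(0,V(P)+\varepsilon_u)$. Let $\varepsilon_u\to0$, and use (14) and $l'|B|/|K|\xrightarrow{P}1$. The first assertion follows.

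For the bootstrap, put $W_j=\sqrt{|B|}\,(T_j-\mu)1\{n_j\ge1\}$. By the Lindeberg and Pólya theorems, it suffices to prove
$$l^{-1}\sum_jW_j\xrightarrow{P}0,\qquad l^{-1}\sum_jW_j^2\xrightarrow{P}V(P),\qquad l^{-1}\max_jW_j^2\xrightarrow{P}0.\tag{20}$$
The first statement holds because $\sum_jW_j=S/\sqrt{|B|}$.

Put $a_j=\sqrt{|B|}(M_j-\mu)$ and $W_j'=a_j+e_j^\circ(u)/\sqrt{|B|}$. By (18), Lemma 3(b) and $P(n_j=0)\to0$,
$$\limsup l^{-1}\sum_jE(W_j-W_j')^2\le\varepsilon_u .$$
It is therefore enough to prove the last two statements of (20) for $W_j'$, with $V(P)+\varepsilon_u$ in place of $V(P)$.

By (5) and $Ea_j^2\to\int R$, the $a_j^2$ are uniformly integrable. By Lemma 3(c), so are the $W_j'^2$. This proves the statement about the maximum. The $W_j'$ are independent given $X$, so truncation and Chebyshev's inequality give
$$l^{-1}\sum_jW_j'^2=l^{-1}\sum_jE(W_j'^2\mid X)+o_P(1)=l^{-1}\sum_ja_j^2+\tau^2(P,u)+o_P(1).$$
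For blocks at distance at least $kb$ and any $H>0$,
$$|\operatorname{Cov}(a_i^2\wedge H,\,a_j^2\wedge H)|\le4H^2\bar\alpha_X(kb;b^d).$$
Each block has $O(k^d)$ closer neighbors. By (6), the variance of $l^{-1}\sum_j(a_j^2\wedge H)$ tends to zero. Uniform integrability then gives $l^{-1}\sum_ja_j^2\xrightarrow{P}\int R$. ∎

**Proof of Theorem 4.** (a) Let $\phi(\omega)$ be the sum of $x-\mu$ over the pairs $(t,x)\in\omega$ with $|t|\le r$. Since $R$ is continuous, for small $r$ we have
$$E\{(X(0)-\mu)\phi(\tilde N)\}=\lambda\int_{|t|\le r}R>0 .$$
Truncate $\phi$ at a level high enough that this expectation, call it $c$, remains positive. Then
$$\tau^2(P,\mu+s\phi)=R(0)/\lambda-2sc/\lambda+O(s^2),$$
which is less than $R(0)/\lambda$ for small $s>0$.

(b) We first show that
$$\limsup EI_K/|K|\le1/V(P).\tag{21}$$
Fix $K$. Take bounded weights $w_i=w(t_i,N_K^{(i)})$, depending only on the sites in $K$, with $E\sum_iw_i=1$. Put $T=\sum_iw_i\{X(t_i)-\mu_P\}$. By Mecke's formula,
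$$T=\int_K\bar w\,(X-\mu_P)+F,\qquad E(F\mid X)=0,$$
where $\bar w(t)=\lambda Ew(t,N_K)$ and $\int_K\bar w=1$.

Let $T_y$ be the shifted version of $T$. For a cube $C$, the statistic $\mu_P+|C|^{-1}\int_CT_y\,dy$ uses the data in the convex set $C+K$. It is unbiased for $\mu_Q$ under every $Q\in\mathcal P$. By Lemma 1(a), $|C|$ times its variance is at most
$$|C|^{-1}\operatorname{Var}_Q\Big(\int(1_C*\bar w)X\Big)+|K|\,E_QF^2 .$$
The first term tends to $\int R_P$ as $C$ grows and $\Delta(Q,P)\to0$. The second is a continuous function of $\mu_Q$, $R_Q(0)$ and $R_Q\in L^1$, so it tends to $|K|E_PF^2$. Theorem 1, applied to the regions $C+K$, gives
$$E_PF^2\ge\tau^2(P)/|K|.\tag{22}$$

Next we bound the variance of $\int\bar wX$ from below. Let $\chi$ be a smooth probability density supported in the unit ball, and put $\chi_r=r^{-d}\chi(\cdot/r)$. Let $K^r$ be the $r$-neighborhood of $K$. The function $1_{K^r}*\chi_r$ equals one on $K$. By the Parseval identity and the Cauchy–Schwarz inequality,
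$$1=\Big\{\int\bar w\,(1_{K^r}*\chi_r)\Big\}^2\le\operatorname{Var}\Big(\int\bar wX\Big)\,|K^r|\,\sup_\xi\frac{|\hat\chi(r\xi)|^2}{f(\xi)} .$$
By (7), continuity of $f$, and rapid decay of $\hat\chi$, the supremum tends to $1/f(0)$ as $r\to\infty$. For fixed $r$, we have $|K^r|/|K|\to1$. Combining this with (22),
$$ET^2\ge\{V(P)-o(1)\}/|K|,$$
where $o(1)$ does not depend on the weights.

Let $H$ be the event that all entries of $\Sigma^{-1}\mathbf 1$ are at most $n$ in absolute value. Choose the weight vector $1_H\Sigma^{-1}\mathbf 1/E(I_K1_H)$. Then $ET^2=1/E(I_K1_H)$. Letting $n\to\infty$ proves (21).

Now write $V=V(G_R)\ge f(0)>0$. Consider the fields obtained by adding a constant $\theta$ to $G_R$, with $|\theta|\le|K|^{-1/4}$. Give $\theta$ the squared cosine prior on this interval, whose Fisher information is $\pi^2|K|^{1/2}$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk below by the reciprocal of the sum of the data and prior informations. Apply it to $\hat\mu_K$ conditionally on $N$, and use (4). With $J=I_K/|K|+\pi^2|K|^{-1/2}$, this gives $\limsup E(1/J)\le V$.

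By (21) applied to $G_R$, we also have $\limsup EJ\le1/V$. Hence the nonnegative variable $VJ+(VJ)^{-1}-2$ has expectation tending to zero, and $I_K/|K|\xrightarrow{P}1/V$. For any $P$ with covariance $R$, Fatou's lemma and (21) then give $1/V\le1/V(P)$.

(c) Let $s_i$ be the gaps between consecutive sites. The Markov property of $G_R$ gives
$$I_K=1+\sum_i\frac{(1-e^{-as_i})^2}{1-e^{-2as_i}}=1+\sum_i\tanh(as_i/2).$$
The formula for $V(G_R)$ follows from (b) and the law of large numbers.

Every $P$ with this covariance has $V(P)\ge\int R=2/a$. To approach this value, take $0<\gamma<a$ and cut the line at the points of a Poisson process of rate $\gamma$, independent of $N$. On each piece, independently, put
$$X(t)=\sqrt2\cos(\xi t+\theta),$$
where $\xi$ is Cauchy with scale $a-\gamma$, and $\theta$ is independent and uniform on $[0,2\pi)$. The resulting law $P_\gamma$ is homogeneous and bounded. Its covariance is $e^{-\gamma|t|}e^{-(a-\gamma)|t|}=e^{-a|t|}$. Coupling at the first cut shows that its strong mixing coefficient at lag $k$ is at most $e^{-\gamma k}$. It remains to show that $\tau^2(P_\gamma)\to0$ as $\gamma\downarrow0$.

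Let $\tilde N'$ keep each point of $\tilde N$ independently with probability $1/2$. For a local predictor $w$, define $u(\tilde N)=E\{w(\tilde N')\mid\tilde N\}$. Then $e_C(u)$ is the conditional expectation, given $(X,N)$, of
$$\frac2\lambda\sum_{t_i\in C\cap(N\setminus N')}\{X(t_i)-w_{t_i}(\tilde N')\}-\int_C\{X(t)-w_t(\tilde N')\}\,dt .$$
The processes $N'$ and $N\setminus N'$ are independent, so Jensen's inequality gives
$$\tau^2(P_\gamma)\le2\lambda^{-1}E_{P_\gamma}\{X(0)-w(\tilde N')\}^2.\tag{23}$$

Let $P_0$ be the law of a single random sinusoid, corresponding to $\gamma=0$. Almost surely, for each $k$, there is an interval of length $k$ in which $N'$ is $1/k$-dense. A trigonometric polynomial vanishing on $N'$ is Lipschitz, so it is $O(1/k)$ on that interval. If it is not identically zero, its mean square over intervals of length $k$ tends to a positive limit, uniformly in their position. It must therefore be identically zero.

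It follows that two conditionally independent copies of $X\sim P_0$ given $\tilde N'$ coincide. So $X(0)$ is a function of $\tilde N'$. By martingale convergence, the bounded local predictors $w=E_{P_0}\{X(0)\mid\tilde N'_{[-r,r]}\}$ have mean square error tending to zero under $P_0$ as $r\to\infty$.

For fixed $r$, the restriction of $P_\gamma$ to $[-r,r]$ converges to that of $P_0$ in total variation. Let $\gamma\downarrow0$ and then $r\to\infty$ in (23). ∎
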